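\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{On the error distributions that admit distribution-free tests of fit in circular regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the circular error distributions for which goodness-of-fit tests of the Kuiper and Watson type remain asymptotically distribution-free when the parameters are estimated efficiently. For $C^3$ families with at least one unknown shape parameter, all rotation-invariant tests of this type have the property if and only if the model is a wrapped Cauchy family or a three-parameter M\"obius family, up to multiplication of the angle by an integer. For symmetric $C^2$ families, Watson's test alone singles out the wrapped Cauchy law. Counterexamples show that both smoothness thresholds are sharp. On spheres of higher dimension, exactly two analytic rotationally symmetric families have the corresponding property: the spherical Cauchy and the angular central Gaussian. As an application, we give the null limit of Watson's test in circular-circular regression in closed form.
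\end{abstract}

\section{Introduction}

Wind directions, animal headings and times of day are recorded as angles, and a model for such a response has to respect the geometry of the circle. We consider the regression model
\begin{equation}\label{model}
\theta_{Y_j}=\mu+m(x_j,\beta)+\theta_{\varepsilon_j}\pmod{2\pi},\qquad j=1,\dots,n,
\end{equation}
with i.i.d.\ angular errors, and the hypothesis
\begin{equation}\label{H0}
H_0:\ \theta_{\varepsilon_j}\text{ has the density }f_\kappa\text{ for some }\kappa\in\cK .
\end{equation}
Here $\cK\subset\R^d$, $d\ge1$, is an open convex set of concentration or shape parameters. The leading case is the model of Kato, Shimizu and Shieh \cite{KSS}. It has $|x_j|=1$, the link $m(x,\beta_1)=\arg\{(x+\beta_1)/(1+\overline{\beta_1}x)\}$, and wrapped Cauchy errors.

\begin{remark}
The choice $m\equiv0$ is allowed, so our results also cover i.i.d.\ samples with unknown location and shape.
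\end{remark}

Halaj, Klar, Milo\v sevi\'c and Veljovi\'c \cite{HKMV} tested \eqref{H0} in the model of \cite{KSS}. They derived the limit of a characteristic function statistic taken from \cite{JJM}, and they also used the tests of Kuiper and Watson, whose validity they left open. All three tests were calibrated by the bootstrap, on the grounds that their limits depend on the unknown parameters. Such dependence is familiar from the von Mises family, for which the percentage points of Watson's test are tabulated as functions of the concentration \cite{LS}.

On the real line, the dependence disappears for location-scale families \cite{DJ} and for other transformation models \cite{Dar,MM}. The circle has no scale transformations, but the wrapped Cauchy family is closed under M\"obius maps \cite{McC}. In the work closest to ours, Bol\'on and Paindaveine \cite{BP} used this invariance to obtain exactly distribution-free tests for i.i.d.\ samples from the Cauchy family on the circle and the sphere. They showed that estimation deletes the first harmonic from the limit, and they named regression as a topic for further work. For an arbitrary family, a distribution-free limit can be obtained by changing the statistic, for example through a martingale transform \cite{KK}.

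The invariance results give sufficient conditions. The goal of this paper is the converse: we find \emph{all} smooth families for which the unmodified tests have parameter-free limits. We are not aware of an earlier classification of this kind for circular or spherical data.

The link between statistical invariance and Lie algebras of vector fields is old \cite{Bri}, and the Lie groups that act on the circle are known \cite{Ghys}. These facts do not settle the problem. A rotation-invariant test sees the limiting process only up to a shift, and a single quadratic statistic sees only a spectrum. Moreover, a parameter-free limit does not by itself make the relevant vector fields a Lie algebra. In fact, both of our classifications on the circle fail if the densities are slightly less smooth than we assume.

Section \ref{sec:stat} defines the statistics. Section \ref{sec:asy} gives their limits and the two classifications on the circle, and Section \ref{sec:sph} treats the sphere. Section \ref{sec:ex} contains the application to the model of \cite{KSS} and the counterexamples. The assumptions and proofs are in the appendices.

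\section{Test statistics}\label{sec:stat}

Let $\T=\R/\mathbb Z$ and $F_\kappa(y)=\int_0^yf_\kappa$, $y\in\R$. Given an estimator $\widehat v$ of $v=(\mu,\beta,\kappa)$, the transformed residuals are
\[
\widehat U_j=F_{\widehat\kappa}\big(\theta_{Y_j}-\widehat\mu-m(x_j,\widehat\beta)\big)\in\T .
\]
Their empirical process, centered so that its integral is zero, is
\[
Z_n(u)=\frac1{\sqrt n}\sum_{j=1}^n\sigma(u-\widehat U_j),\qquad \sigma(u)=\tfrac12-(u-\lfloor u\rfloor).
\]
Write $\tau_az=z(\cdot+a)$. An \emph{invariant statistic} has the form $\Phi(Z_n)$, where $\Phi$ is a real functional on the bounded measurable functions on $\T$ that is continuous in the supremum norm and satisfies $\Phi(\tau_az)=\Phi(z)$ for all $a$. The statistics of Kuiper and Watson,
\[
\sqrt n\,K_n=\sup Z_n-\inf Z_n,\qquad W_n=\int_0^1Z_n^2(u)\,du,
\]
are of this form. So is
\begin{equation}\label{Tn}
T_n^\omega=\sum_{l=1}^\infty\omega(l)\Big|\frac1{\sqrt n}\sum_{j=1}^ne^{2\pi il\widehat U_j}\Big|^2
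\end{equation}
if the weights satisfy Assumption C of Appendix \ref{app:ass}. The weights $\omega(l)=1/(2\pi^2l^2)$ give $W_n$. Poisson weights with mean at most one give the statistic used in \cite{HKMV}, applied here to the transformed rather than the raw residuals.

\section{Asymptotic properties}\label{sec:asy}

Define the $1$-periodic functions
\[
q_\kappa=f_\kappa\circ F_\kappa^{-1},\qquad g_\kappa=(\partial_\kappa F_\kappa)\circ F_\kappa^{-1},\qquad s_\kappa=(-q_\kappa',\,g_\kappa').
\]
Then $s_\kappa(F_\kappa(y-\mu))$ is the score of $f_\kappa(y-\mu)$ with respect to $(\mu,\kappa)$. The components of $s_\kappa$ span a space $S_\kappa\subset L^2(\T)$ of dimension $d+1$. Let $\Pi_\kappa$ be the orthogonal projection onto $S_\kappa$, and let $\xi$ be the isonormal Gaussian process on $L^2(\T)$. The first theorem is the circular form of well-known results \cite{Dur,PK}.

\begin{theorem}\label{th1}
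Under $H_0$ and Assumptions A and B of Appendix \ref{app:ass}, $Z_n$ converges weakly, in the supremum norm, to the continuous Gaussian process
\[
Z_\kappa(u)=\xi\big((I-\Pi_\kappa)\,\sigma(u-\cdot)\big).
\]
\end{theorem}

We call $\Phi(Z_n)$ \emph{asymptotically distribution-free} (ADF) if the law of $\Phi(Z_\kappa)$ is the same for all $\kappa\in\cK$.

Let $k\geq1$ be an integer. A \emph{$k$-fold wrapped Cauchy density} has the form
\begin{equation}\label{kWC}
f(y)=\frac1{2\pi}\,\frac{1-|\zeta|^2}{|e^{iky}-\zeta|^2},\qquad|\zeta|<1 .
\end{equation}
A \emph{$k$-fold M\"obius map} is a continuous function $\psi:\R\to\R$ such that
\[
e^{ik\psi(y)}=e^{i\gamma}\,\frac{e^{iky}-\zeta}{1-\overline\zeta e^{iky}}\qquad\text{for some }\gamma\in\R,\ |\zeta|<1 .
\]
These maps form a connected Lie group. Its Lie algebra consists of the vector fields in $\spn\{1,\cos ky,\sin ky\}$. Our main result is the following.

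\begin{theorem}\label{th2}
Let Assumptions A and B hold, and let $f_\kappa(y)$ be of class $C^3$ in $(\kappa,y)$. All invariant statistics are ADF if and only if, for some $k\ge1$, one of the following holds:
\begin{itemize}
\item[(a)] $d=1$, and every $f_\kappa$ is a $k$-fold wrapped Cauchy density;
\item[(b)] $d=2$, and $f_\kappa=(f\circ\psi_\kappa)\,\psi_\kappa'$, where $f$ is a fixed density and $(\psi_\kappa)$ is a $C^1$ family of $k$-fold M\"obius maps.
\end{itemize}
In particular, this never happens with three or more shape parameters.
\end{theorem}

If $k=1$ and $f$ is a von Mises density of known concentration, then (b) is the family of Kato and Jones \cite{KJ}.

Most error distributions in use are symmetric. For these, one statistic is enough to force the conclusion.

\begin{theorem}\label{th3}
Let Assumptions A and B hold, and let $f_\kappa(y)$ be even in $y$ and of class $C^2$ in $(\kappa,y)$. Fix any one weight function that satisfies Assumption C, for example that of Watson's test. Then $T_n^\omega$ is ADF if and only if $d=1$ and, for some $k\ge1$, every $f_\kappa$ is a $k$-fold wrapped Cauchy density.
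\end{theorem}

Thus the wrapped Cauchy family is the only symmetric unimodal $C^2$ family with unknown shape for which Watson's test has a single table of asymptotic critical values. The theorem applies to every open convex part of the parameter set. So, for instance, the limit law under the von Mises, wrapped normal or cardioid family is not constant on any interval, whatever admissible weights are used.

\begin{remark}
We do not know whether one statistic suffices in Theorem \ref{th2}, where symmetry is not assumed, or whether Kuiper's statistic can replace $T_n^\omega$ in Theorem \ref{th3}.
\end{remark}

\section{Data on the sphere}\label{sec:sph}

Let $Y_1,\dots,Y_n$ be i.i.d.\ on the sphere $\mathbb S^D$, $D\ge2$. For a pole $\mu$, write $y=\mu\cos\varphi+z\sin\varphi$, where $z\perp\mu$ is a unit vector and $0\le\varphi\le\pi$. Under the null hypothesis, the density with respect to the uniform law is $f_\kappa(\varphi)$, with $\mu$ and $\kappa\in\cK$ unknown. Define $\Psi_\kappa:[0,\pi]\to[0,\pi]$ by
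\begin{equation}\label{transport}
\int_0^{\Psi_\kappa(\varphi)}\sin^{D-1}x\,dx=\int_0^\varphi f_\kappa(x)\sin^{D-1}x\,dx .
\end{equation}
The map $\mathcal T_{\mu,\kappa}(y)=\mu\cos\Psi_\kappa(\varphi)+z\sin\Psi_\kappa(\varphi)$ carries the null law to the uniform law. It is the spherical probability integral transform (cf.\ \cite{HLV}), and for the spherical Cauchy family it is the M\"obius map used in \cite{BP}. With $\widehat U_j=\mathcal T_{\widehat\mu,\widehat\kappa}(Y_j)$, the counterpart of \eqref{Tn} is the Sobolev statistic \cite{Gine}
\[
T_{n,D}^\omega=\sum_{l=1}^\infty\omega(l)\sum_i\Big(\frac1{\sqrt n}\sum_{j=1}^ne_{l,i}(\widehat U_j)\Big)^2,
\]
where $(e_{l,i})_i$ is a real orthonormal basis of the spherical harmonics of degree $l$.

\begin{theorem}\label{th4}
Under the null hypothesis and Assumption D, $T_{n,D}^\omega$ converges in law. The limit is free of the parameters if and only if $d=1$ and
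\begin{equation}\label{sphfam}
f_\kappa(\varphi)\propto\big(1-\eta(\kappa)\cos k\varphi\big)^{-1-(D-1)/k},\qquad|\eta(\kappa)|<1,
\end{equation}
with either $k=1$ or $k=2$.
\end{theorem}

The case $k=1$ is the spherical Cauchy family \cite{KM}, for which distribution-freeness is due to \cite{BP}. The case $k=2$ is the rotationally symmetric angular central Gaussian family \cite{Tyl}. For $D=1$, formula \eqref{sphfam} gives the even densities \eqref{kWC}. So every $k$ occurs on the circle, and only two values survive in higher dimensions.

\section{Examples}\label{sec:ex}

\textbf{Example 1:} Consider the model of \cite{KSS,HKMV} with $|\beta_1|\ne1$ and wrapped Cauchy errors of concentration $\delta\in(0,1)$, under Assumption B. By Lemma \ref{lemWC} in Appendix \ref{app:2}, the score space is $\spn\{\cos2\pi u,\sin2\pi u\}$ for every $\delta$. Hence the Kuiper and Watson statistics of \cite{HKMV} are in fact ADF, and
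\[
T_n^\omega\stackrel{\mathcal L}{\longrightarrow}\sum_{l\ge2}\omega(l)E_l
\]
with independent standard exponential variables $E_l$.

Let $W$ be the limit of $W_n$. Then $W+E_1/(2\pi^2)$ has Watson's classical law \cite{Wat}, whose tail is $G(x)=2\sum_{l\ge1}(-1)^{l-1}e^{-2\pi^2l^2x}$. The tail of $W$ is therefore $G+G'/(2\pi^2)$, that is,
\[
\lim_{n\to\infty}P(W_n>x)=2\sum_{l\ge2}(-1)^l(l^2-1)\,e^{-2\pi^2l^2x},\qquad x>0 .
\]
The critical values at the levels $0.1$, $0.05$ and $0.01$ are $0.052$, $0.061$ and $0.081$.

\medskip
The next two examples share one construction. Let $g\in C^2(\T)$, let $\phi_\kappa$ be the flow of $\dot u=g(u)$, and put $F_\kappa(y)=\phi_\kappa(y/2\pi)$ for $\kappa>0$, where $g(0)=0$. Then $g_\kappa=g$, and
\[
f_\kappa(y)=\frac1{2\pi}\exp\int_0^\kappa g'\big(\phi_r(y/2\pi)\big)\,dr
\]
is locally as smooth in $(\kappa,y)$ as $g'$. Moreover, $2\pi q_\kappa=g/(g\circ\phi_{-\kappa})$ wherever $g\ne0$.

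\medskip\noindent
\textbf{Example 2:} \emph{For every $\alpha\in(0,1)$, Theorem \ref{th3} fails for densities of H\"older class $C^{1,\alpha}$.} Let
\[
u(t)=c\int_{-\infty}^t\frac{dr}{e^{\alpha r}+e^{-r}},\qquad u(\infty)=\tfrac12 .
\]
Define $g$ on $(0,\frac12)$ by $g(u(t))=u'(t)$, and extend it to an odd $1$-periodic function. With $\Lambda(u(t))=(1+e^{-(1+\alpha)t})^{-1}$, extended evenly, we get
\[
g'=1-(1+\alpha)\Lambda,\qquad 2\pi q_\kappa=e^{-\alpha\kappa}\Lambda+e^{\kappa}(1-\Lambda).
\]
In terms of $w=e^t$, we have $u=c\int_0^w(1+r^{1+\alpha})^{-1}dr$ and $\Lambda=w^{1+\alpha}/(1+w^{1+\alpha})$. So $\Lambda$ is $C^{1,\alpha}$ but not $C^2$ at $0$. At $\frac12$, the substitution $w=e^{-\alpha t}$ gives the exponent $1+1/\alpha>2$ instead.

The densities $f_\kappa$ are therefore even, unimodal and of class $C^{1,\alpha}$, and they are not of the form \eqref{kWC}. Nevertheless, $S_\kappa$ is the two-dimensional space $\spn\{g',g''\}$ for all $\kappa>0$. By Theorem \ref{th1}, every invariant statistic is ADF.

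\medskip\noindent
\textbf{Example 3:} \emph{Theorem \ref{th2} fails for densities of class $C^{2,1}$.} Split $[0,1]$ into two intervals with left endpoints $z_i$ and unequal lengths $2\pi/\nu_i$. On the $i$th interval put
\[
g(u)=\nu_i^{-2}\big(1-\cos\nu_i(u-z_i)\big).
\]
Then $g$ is $C^{3,1}$ but not $C^4$ on $\T$. The flow adds $\kappa$ to $t=-\nu_i\cot(\nu_i(u-z_i)/2)$, and $g=2/(\nu_i^2+t^2)$. This gives
\[
2\pi q_\kappa=1+\kappa g'+\tfrac12\kappa^2g .
\]
Again $S_\kappa=\spn\{g',g''\}$ for all $\kappa>0$, so every invariant statistic is ADF. Here $d=1$, but $f_\kappa$ is not $C^3$ and hence not of the form \eqref{kWC}.

\appendix

\section{Assumptions}\label{app:ass}

\textbf{Assumption A.} The density $f_\kappa(y)$ is positive, $2\pi$-periodic in $y$ and of class $C^1$ in $(\kappa,y)$. The information matrix $\mathcal I_\kappa=\int_0^1s_\kappa s_\kappa^\top$ is nonsingular for every $\kappa\in\cK$.

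\medskip\noindent
\textbf{Assumption B.} The covariates are i.i.d.\ and independent of the errors. Near the true $\beta$, the angle $m(x,\cdot)$ has a real-valued version whose first and second derivatives are bounded uniformly in $x$. If $\mathbf s_j$ is the score of the $j$th observation for $v$, and $J=\E\,\mathbf s_1\mathbf s_1^\top$, then
\[
\sqrt n(\widehat v-v)=O_p(1),\qquad J\sqrt n(\widehat v-v)=\frac1{\sqrt n}\sum_{j=1}^n\mathbf s_j+o_p(1).
\]
A consistent maximum likelihood estimator has this expansion when $J$ is nonsingular \cite[Theorem 5.39]{vdV}.

\medskip\noindent
\textbf{Assumption C.} The weights $\omega(l)$, $l\ge1$, are positive and pairwise distinct, and $\sup_ll^2\omega(l)<\infty$.

\medskip\noindent
\textbf{Assumption D} (sphere). The function $f_\kappa(\varphi)$ is positive, even and $2\pi$-periodic in $\varphi$, and real-analytic in $(\kappa,\varphi)$. In local coordinates for $(\mu,\kappa)$, the information matrix is nonsingular and the estimator has the expansion in Assumption B. The weights are positive and pairwise distinct, and $\sum_ll^{D+1}\omega(l)<\infty$.

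\section{Proof of Theorem \ref{th1}}

The variables $U_j=F_\kappa(\theta_{\varepsilon_j})$ are i.i.d.\ uniform on $\T$. For $\tilde v$ near $v$, put
\[
\Gamma_{\tilde v,x}(u)=F_{\tilde\kappa}\big(F_\kappa^{-1}(u)+\mu-\tilde\mu+m(x,\beta)-m(x,\tilde\beta)\big),
\]
so that $\widehat U_j=\Gamma_{\widehat v,x_j}(U_j)$.

Consider the functions $(x,U)\mapsto\sigma(u-\Gamma_{\tilde v,x}(U))$, indexed by $(u,\tilde v)$. The map $\Gamma$ is uniformly Lipschitz in $\tilde v$, and $\Gamma_{\tilde v,x}(U)$ has a uniformly bounded density given $x$. Over an index ball of radius $\epsilon$, the functions therefore vary by $O(\epsilon)$ outside one event of probability $O(\epsilon)$. So they fit into a bracket of $L^2$ size $O(\sqrt\epsilon)$. The bracketing numbers are polynomial, and the class is Donsker \cite[Theorem 19.5]{vdV}. By asymptotic equicontinuity, uniformly in $u$,
\[
Z_n(u)=\frac1{\sqrt n}\sum_{j=1}^n\sigma(u-U_j)+\sqrt n\,M(u,\widehat v)+o_p(1),\qquad M(u,\tilde v)=\E\,\sigma\big(u-\Gamma_{\tilde v,x}(U)\big).
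\]

For a function $h$ on $\T$, write $h^\circ=h-\int_0^1h$. Given $x$, the expectation of $\sigma(u-\Gamma_{\tilde v,x}(U))$ is $(\Gamma_{\tilde v,x}^{-1}-\mathrm{id})^\circ(u)$, because both functions of $u$ have the same derivative and integral zero. Let $X=(-q_\kappa,g_\kappa)$ and
\[
\Delta_{\tilde v}(x)=\big(\tilde\mu-\mu+\nabla_\beta m(x,\beta)^\top(\tilde\beta-\beta),\ \tilde\kappa-\kappa\big),\qquad \bar\Delta_{\tilde v}=\E\,\Delta_{\tilde v}(x).
\]
Uniformly in $(u,x)$, we have $\Gamma^{-1}_{\tilde v,x}(u)=u-X(u)^\top\Delta_{\tilde v}(x)+o(|\tilde v-v|)$. Hence
\[
M(u,\tilde v)=-X^\circ(u)^\top\bar\Delta_{\tilde v}+o(|\tilde v-v|).
\]

The score for $\beta$ is the score for $\mu$ multiplied by $\nabla_\beta m(x,\beta)$. The rows for $(\mu,\kappa)$ in Assumption B therefore read
\[
\mathcal I_\kappa\sqrt n\,\bar\Delta_{\widehat v}=\frac1{\sqrt n}\sum_{j=1}^ns_\kappa(U_j)+o_p(1).
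\]
Since $X^\circ(u)=\int_0^1\sigma(u-w)s_\kappa(w)\,dw$, we obtain
\[
Z_n(u)=\frac1{\sqrt n}\sum_{j=1}^n\big((I-\Pi_\kappa)\sigma(u-\cdot)\big)(U_j)+o_p(1).
\]
The Donsker property completes the proof. \qed

\section{Proof of Theorem \ref{th2}}\label{app:2}

Write $p=d+1$, $[g,h]=gh'-g'h$ and $\cW_k=\spn\{1,\cos2\pi ku,\sin2\pi ku\}$. The idea is to show that the score space is constant up to shifts, and then that the primitives of the scores form a space preserved by bracketing with one of its elements. We need three lemmas.

\begin{lemma}\label{lemWC}
The density $f_\kappa$ is $k$-fold wrapped Cauchy if and only if $q_\kappa\in\cW_k$. If this holds for all $\kappa$, then, under Assumption A, $S_\kappa=\spn\{\cos2\pi ku,\sin2\pi ku\}$.
\end{lemma}

\begin{proof}
Let $f$ be as in \eqref{kWC}, with primitive $F$. The argument of $w(y)=(e^{iky}-\zeta)/(1-\overline\zeta e^{iky})$ has the derivative $2\pi kf(y)$, so $w$ is a constant multiple of $e^{2\pi ikF}$. For $\zeta=\delta\in[0,1)$, solving for $e^{iky}$ gives
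\[
q(u)=\frac{1+\delta^2+2\delta\cos2\pi ku}{2\pi(1-\delta^2)} .
\]
Every positive element of $\cW_k$ is a multiple of a shift of such a function, and the identity $\int_0^1du/q_\kappa=2\pi$ fixes the multiple. Also, $q$ determines $F$ through $F'=q(F)$, and shifts of $q$ correspond to rotations of $f$. This proves the first claim.

For the second, $\zeta(\kappa)=\int_0^{2\pi}e^{iky}f_\kappa(y)\,dy$ is $C^1$, and $\partial\log f/\partial\overline\zeta=w/(1-|\zeta|^2)$. So $S_\kappa$ lies in the stated span, and its dimension is at least two.
\end{proof}

\begin{lemma}\label{lemshift}
Under the assumptions of Theorem \ref{th2}, all invariant statistics are ADF if and only if the spaces $S_\kappa$ are shifts of one another. In that case $S_\kappa=\tau_{a(\kappa)}S$ for a fixed space $S$ and a $C^2$ function $a:\cK\to\R$.
\end{lemma}

\begin{proof}
If $S_\kappa=\tau_aS_{\kappa'}$, then $Z_\kappa$ has the law of $\tau_aZ_{\kappa'}$. This proves sufficiency. Now suppose that all invariant statistics are ADF.

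\emph{Step 1.} For $h\in C^1(\T)$ with mean zero, $\int Z_\kappa h'=-\xi((I-\Pi_\kappa)h)$. The functional
\[
\Phi(z)=\int_0^1\cos\Big(\lambda\int_0^1z(u)h'(u+a)\,du\Big)da
\]
is invariant, and
\[
\E\,\Phi(Z_\kappa)=\int_0^1\exp\big(-\tfrac12\lambda^2\|(I-\Pi_\kappa)\tau_ah\|^2\big)\,da .
\]
By uniqueness of Laplace transforms, the law of $\|(I-\Pi_\kappa)\tau_ah\|$ for uniform $a$ does not depend on $\kappa$. Neither does its support, which is the range of this continuous function of $a$. Looking at the extreme values $0$ and $\|h\|$, we find for all $\kappa,\kappa'$ that
\begin{align}
h\in S_\kappa&\ \Longrightarrow\ h\in\tau_aS_{\kappa'}\ \text{ for some }a,\label{cover}\\
h\perp S_\kappa&\ \Longrightarrow\ h\perp\tau_aS_{\kappa'}\ \text{ for some }a.\label{cocover}
\end{align}

\emph{Step 2.} Call two $p$-dimensional spaces \emph{adjacent} if their sum has dimension at most $p+1$. Suppose that $S_\kappa$ is not a shift of $S_{\kappa'}$. We claim that $S_\kappa$ is adjacent to $\tau_aS_{\kappa'}$ for every $a$.

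Form the matrix of real Fourier coefficients of a basis of $S_\kappa$ and of a shifted basis of $S_{\kappa'}$. The spaces are adjacent exactly when all minors of order $p+2$ vanish. These minors are trigonometric polynomials in $a$, so the set $E$ of such $a$ is finite or equal to $\T$.

Suppose that $E$ is finite. For $a\notin E$, the map $I-\tau_a\Pi_{\kappa'}\tau_{-a}$ has rank at least two on $S_\kappa$. Locally in $a$, two Fourier coefficients of its value give independent linear functionals on $S_\kappa$. They are $C^1$ in $a$ and vanish on $S_\kappa\cap\tau_aS_{\kappa'}$. Their common zeros $(a,h)$ form a $C^1$ manifold of dimension $p-1$, whose projection to $S_\kappa$ is a Lebesgue null set. The points $a\in E$ contribute finitely many proper subspaces. So the spaces $\tau_aS_{\kappa'}$ cover only a null subset of $S_\kappa$, contrary to \eqref{cover}. The claim follows.

\emph{Step 3.} Suppose that the $S_\kappa$ are not all shifts of one another. For any $\kappa_0$, the set of $\kappa$ for which $S_\kappa$ is a shift of $S_{\kappa_0}$ is closed in $\cK$, because $\Pi_\kappa$ is continuous. It is nonempty and proper, so by connectedness it contains a limit of points outside it. Adjacency is preserved under limits. By Step 2, the shifts of $S_{\kappa_0}$ are therefore adjacent to each other. Thus any two members of $\mathcal S=\{\tau_aS_\kappa:a\in\T,\ \kappa\in\cK\}$ are adjacent.

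Take $A\ne B$ in $\mathcal S$. We use the standard fact that either all members contain $A\cap B$, or all members lie in $A+B$. Indeed, a member $C\not\supset A\cap B$ meets $A$ and $B$ in different hyperplanes of $C$, so $C\subset A+B$. If there were also a member $C'\not\subset A+B$, then $C'\cap(A+B)=A\cap B$. The space $C\cap C'\subset C\cap A\cap B$ would have dimension at most $p-2$, which contradicts adjacency.

In the first case, choose $h\in S_\kappa\setminus(A\cap B)$. By \eqref{cover}, $S_\kappa=(A\cap B)+\R h=\tau_aS_{\kappa'}$ for some $a$. In the second case, choose $0\ne h\in A+B$ orthogonal to $S_\kappa$. By \eqref{cocover}, $S_\kappa$ and some $\tau_aS_{\kappa'}$ both equal the orthogonal complement of $h$ in $A+B$. Since $\kappa$ and $\kappa'$ are arbitrary, both cases contradict our supposition.

\emph{Step 4.} Let $S=S_{\kappa_0}$. If $S$ is shift invariant, take $a\equiv0$. Otherwise its stabilizer in $\T$ is finite, and $a\mapsto\tau_aS$ is a covering of its orbit by $\R$. As $\cK$ is convex, $a(\kappa)$ can be chosen continuous. Since $\Pi_{\kappa_0}$ does not commute with all shifts, $\langle\Pi_{\kappa_0}e_l,e_{l'}\rangle\ne0$ for some $l\ne l'$, where $e_l(u)=e^{2\pi ilu}$. Now
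\[
\langle\Pi_\kappa e_l,e_{l'}\rangle=e^{2\pi i(l'-l)a(\kappa)}\langle\Pi_{\kappa_0}e_l,e_{l'}\rangle .
\]
The left side is $C^2$ in $\kappa$, because $s_\kappa(u)$ is jointly $C^2$. Hence $a$ is $C^2$.
\end{proof}

\begin{lemma}\label{lemrigid}
Let $\cW\subset C^3(\T)$ be a finite-dimensional space that contains the constants. Let $0\ne g\in\cW$ satisfy $[g,\cW]\subset\cW$. If $g$ has a zero, or if $\dim\cW=3$, then $\cW=\cW_k$ for some $k$.
\end{lemma}

\begin{proof}
We regard all functions as periodic on $\R$. Note that $g'=-[g,1]\in\cW$, so $g\in C^4$. On an interval where $g\ne0$, use the coordinate $t=\int du/g$. Then
\begin{equation}\label{tcoord}
[g\phi,g\chi]=g\,(\phi\,\partial_t\chi-\chi\,\partial_t\phi).
\end{equation}
In particular, the space of quotients $h/g$, $h\in\cW$, is invariant under $\partial_t$. Its complexification is therefore spanned by chains $e^{ct},te^{ct},\dots,t^je^{ct}$.

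Suppose first that $g$ has no zero and $\dim\cW=3$. The quotients are periodic in $t$ and include the constants, so they form a space $\spn\{1,\cos\lambda t,\sin\lambda t\}$. By \eqref{tcoord}, $\cW$ is closed under brackets. It contains $1$, so it is closed under differentiation, and periodicity gives $\cW=\cW_k$.

Now suppose that $g$ has a zero. Let $I=(z_1,z_2)$ be a component of $\{g\ne0\}$, and let $\cW_I$ be the space of restrictions to $[z_1,z_2]$. We first show that $\cW_I$ is three-dimensional and closed under brackets. For this purpose we may change the sign of $g$ and reflect $u$, so assume that
\[
g>0\text{ on }I,\qquad y_1:=g'(z_1)\ \ge\ y_2:=-g'(z_2)\ \ge\ 0 .
\]
The coordinate $t$ maps $I$ onto $\R$. The derivative $\partial_t\log g=g'$ tends to $y_1$ as $t\to-\infty$ and to $-y_2$ as $t\to\infty$. For each exponent $c$ that occurs, $ge^{ct}$ is bounded, so
\begin{equation}\label{range}
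-y_1\le\operatorname{Re}c\le y_2 .
\end{equation}

\emph{The case $y_1>0$.} Put $r=u-z_1$. Since $g\in C^4$, both $g/r$ and $t-y_1^{-1}\log r$ are $C^3$ up to $r=0$. Thus $ge^{ct}$ equals $r^{1+c/y_1}$ times a nonvanishing $C^3$ function. By \eqref{range}, the real part of $1+c/y_1$ lies in $[0,2]$. As $ge^{ct}$ is $C^3$, this forces $1+c/y_1\in\{0,1,2\}$. No function $gte^{ct}$ occurs, because $r^j\log r$ is not $C^3$ for $j\le2$. Hence
\[
\cW_I\subset g\cdot\spn\{e^{-y_1t},1,e^{y_1t}\}.
\]
The quotient $1/g$ tends to infinity at both ends of $I$, so both exponentials occur. Since also $g\in\cW$, equality holds.

\emph{The case $y_1=0$.} By \eqref{range}, $c$ is purely imaginary. The derivative $(ge^{ct})'=(g'+c)e^{ct}$ has a limit at $z_1$, so $c=0$. The quotients are therefore all polynomials in $t$ of degree at most some $j$. The polynomial $P=1/g$ has degree exactly $j$, because $gt^j$ is bounded. Also $j\ge2$, because $\int dt/P=z_2-z_1<\infty$. Finally,
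\[
(gt^{j-1})'=P\,\partial_t(t^{j-1}/P)\sim-t^{j-2}\qquad(|t|\to\infty)
\]
must be bounded. So $j=2$ and $\cW_I=g\cdot\spn\{1,t,t^2\}$.

In both cases, \eqref{tcoord} shows that $\cW_I$ is closed under brackets, and hence under differentiation. On the closure of each component, the restrictions of $\cW$ thus form the full solution space of an equation
\begin{equation}\label{ode}
h'''=c_2h''+c_1h'
\end{equation}
with constant coefficients.

It remains to join the components. Fix the equation that belongs to $I$, and let $z$ be the supremum of the points $z'$ such that all $h\in\cW$ satisfy it on $[z_1,z']$. Suppose that $z<\infty$. By uniqueness for \eqref{ode}, the vectors $(h,h',h'')(z)$ fill $\R^3$, and the vector for $h=g$ is nonzero. So $g$ has no zero in some interval $(z,z+\epsilon)$, and an equation of the form \eqref{ode} holds there. Since $h'''$ is continuous at $z$ for every $h\in\cW$, the two equations have the same coefficients. This contradicts the definition of $z$. Thus $\cW$ is the solution space of \eqref{ode} on $[z_1,\infty)$, and periodicity gives $\cW=\cW_k$.
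\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\emph{Necessity.} Take $S$ and $a(\kappa)$ from Lemma \ref{lemshift}. For $\vartheta=(\vartheta_0,\dots,\vartheta_d)=(\mu,\kappa)\in\R\times\cK$, put
\[
H_\vartheta(y)=F_\kappa(y-\mu)+a(\kappa),\qquad X_i(\vartheta,\cdot)=(\partial_iH_\vartheta)\circ H_\vartheta^{-1},
\]
where $\partial_i=\partial/\partial\vartheta_i$. The derivatives $X_i'$ are the components of $\tau_{-a(\kappa)}s_\kappa$, so they form a basis of $S$. The space
\[
\cW=\{h\in C^1(\T):h'\in S\}\subset C^3(\T)
\]
has dimension $p+1$ and contains the constants, and $V_\vartheta=\spn\{X_0,\dots,X_d\}$ is a hyperplane in it. Differentiating $\partial_iH_\vartheta=X_i(\vartheta,H_\vartheta)$ and comparing mixed partial derivatives gives
\begin{equation}\label{flat}
[X_i,X_j]=\partial_jX_i-\partial_iX_j .
\end{equation}
The right side lies in $\cW$. Hence $[V_\vartheta,V_\vartheta]\subset\cW$ for all $\vartheta$.

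Suppose that $V_\vartheta\ne V_{\vartheta'}$ for some $\vartheta,\vartheta'$. Then $V_\vartheta+V_{\vartheta'}=\cW$, so every $g$ in the $d$-dimensional space $V_\vartheta\cap V_{\vartheta'}$ satisfies $[g,\cW]\subset\cW$. If $d\ge2$, some such $g\ne0$ has a zero. If $d=1$, then $\dim\cW=3$. Either way, Lemma \ref{lemrigid} gives $\cW=\cW_k$, and so $d=1$. Since $X_0=-\tau_{-a(\kappa)}q_\kappa$, we have $q_\kappa\in\cW_k$. By Lemma \ref{lemWC}, (a) holds.

Suppose instead that $V_\vartheta=V$ for all $\vartheta$. By \eqref{flat}, $V$ is closed under brackets. Fix $\vartheta^*$, let $H=H_{\vartheta^*}$, and put
\[
\widetilde V=\{(h\circ H)/H':h\in V\}.
\]
This is a space of $2\pi$-periodic $C^3$ functions, and it is closed under brackets. The choice $h=-X_0(\vartheta^*,\cdot)$ shows that it contains $1$. Its dimension is $p\ge2$, so it has a nonzero element with a zero. Lemma \ref{lemrigid}, rescaled to the period $2\pi$, gives $\widetilde V=\spn\{1,\cos ky,\sin ky\}$. In particular $d=2$.

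The maps $\psi_\vartheta=H^{-1}\circ H_\vartheta$ satisfy $\psi_{\vartheta^*}=\mathrm{id}$ and $(\partial_i\psi_\vartheta)\circ\psi_\vartheta^{-1}\in\widetilde V$. Along the segment from $\vartheta^*$ to $\vartheta$, they form the flow of a time-dependent vector field in the Lie algebra of the $k$-fold M\"obius group. So they belong to that group. Differentiating $H_\vartheta=H\circ\psi_\vartheta$ in $y$ at $\mu=0$ gives (b), with $f=H'$.

\emph{Sufficiency.} In case (a), $S_\kappa$ is constant by Lemma \ref{lemWC}. In case (b), let $F$ be a primitive of $f$, and put $H_\vartheta(y)=F(\psi_\kappa(y-\mu))$. This differs from $F_\kappa(y-\mu)$ by a function of $\kappa$ alone. The corresponding fields $X_i$ lie in the fixed three-dimensional space
\[
V=\big\{(fh)\circ F^{-1}:h\in\spn\{1,\cos ky,\sin ky\}\big\}.
\]
So a shift of $S_\kappa$ lies in $\{h':h\in V\}$, and it equals this space because $\dim S_\kappa=3$. Lemma \ref{lemshift} completes the proof.
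\end{proof}

\section{Proof of Theorem \ref{th3}}

The next lemma recovers individual scores from the law of one quadratic statistic. The determinant formula in its proof goes back to Darling \cite{Dar}.

\begin{lemma}\label{lemspec}
Let $A_\kappa$, $\kappa\in\cK$, be a norm-continuous family of nonnegative trace class operators that are block diagonal for a fixed orthogonal decomposition of a real Hilbert space. Suppose that the squared norm of a centered Gaussian element with covariance $A_\kappa$ has a law that does not depend on $\kappa$. Suppose also that one block is
\[
B_\kappa=\Omega^{1/2}(I-h_\kappa\otimes h_\kappa)\Omega^{1/2},
\]
where $\Omega$ is a strictly positive trace class operator with simple eigenvalues, and $h_\kappa$ is a unit vector that is continuous in $\kappa$. Then $h_\kappa$ is constant.
\end{lemma}

\begin{proof}
The Laplace transform of the squared norm is $\det(I+2zA_\kappa)^{-1/2}$, so the spectrum of $A_\kappa$ lies in a fixed countable set. The $j$th largest eigenvalue of $B_\kappa$ is continuous in $\kappa$ and takes values in this set, so it is constant. Hence $\det(I-zB_\kappa)$ does not depend on $\kappa$. If $\Omega e_l=\omega(l)e_l$ for an orthonormal basis $(e_l)$, the formula for a rank-one perturbation gives
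\[
\det(I-zB_\kappa)=\det(I-z\Omega)\sum_l\frac{\langle h_\kappa,e_l\rangle^2}{1-z\omega(l)} .
\]
The residues of the sum show that each $\langle h_\kappa,e_l\rangle^2$ is constant. By continuity, so is each $\langle h_\kappa,e_l\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Sufficiency follows from Lemma \ref{lemWC}. Suppose that $T_n^\omega$ is ADF. Let $\Omega$ multiply $\cos2\pi lu$ and $\sin2\pi lu$ by $\omega(l)$. By Theorem \ref{th1}, the limit of $2T_n^\omega$ is the squared norm of a Gaussian element with covariance $\Omega^{1/2}(I-\Pi_\kappa)\Omega^{1/2}$, acting on the functions of mean zero. Since $f_\kappa$ is even, $q_\kappa'$ is odd and the components of $g_\kappa'$ are even. So this operator has an odd and an even block, and $\Omega$ has simple eigenvalues on each.

Lemma \ref{lemspec}, applied to the odd block, shows that $q_\kappa'/\|q_\kappa'\|$ is constant. Thus
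\[
q_\kappa=a(\kappa)+b(\kappa)h,
\]
where $h\in C^2$ is fixed, nonzero and of mean zero, and $a,b$ are $C^1$. If $d\ge2$, there is a direction in which the derivative of $b$ vanishes. Differentiating $\int_0^1du/q_\kappa=2\pi$ shows that the derivative of $a$ vanishes too. Then so does the derivative of $F_\kappa^{-1}(u)=\int_0^udw/q_\kappa(w)$, and the score in this direction is zero. This contradicts Assumption A, so $d=1$.

Now Lemma \ref{lemspec} applies to the even block. Since $g_\kappa(0)=0$, it gives $g_\kappa=c(\kappa)g$, with $c(\kappa)>0$ and a fixed odd function $g\ne0$. Differentiating $q_\kappa(F_\kappa(y))=f_\kappa(y)$ in $\kappa$ yields
\[
\partial_\kappa q_\kappa=c(\kappa)\,[q_\kappa,g].
\]
The $q_\kappa$ are not all equal, and two different ones are not proportional, because $\int du/q_\kappa=2\pi$. They therefore span $\spn\{1,h\}$. Hence both $[1,g]=g'$ and $[h,g]$ lie in $\spn\{1,h\}$. As $g'$ has mean zero, it is a nonzero multiple of $h$. It follows that $g\in C^3$ and
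\begin{equation}\label{gode}
g'^2-gg''=c_0+c_1g'
\end{equation}
for some constants. Integration over $\T$ gives $c_0=2\int g'^2>0$.

Let $y_+>0>y_-$ be the roots of $y^2=c_0+c_1y$. At every zero of $g$, the slope is $y_+$ or $y_-$. So the zeros are simple and the two slopes alternate. Both occur, since $g(0)=0$. Differentiating \eqref{gode} gives
\begin{equation}\label{g3}
gg'''=(g'-c_1)g''.
\end{equation}
At a zero $z$ with slope $y_\pm$, we have $g'(z)-c_1=-y_\mp\ne0$. Therefore $g''(z)=0$ and $g''(u)=O(|u-z|)$.

Between two consecutive zeros, $g''$ is not identically zero, and it solves the linear equation \eqref{g3}. Near $z$,
\[
\frac{g'-c_1}{g}=\frac{|y_\mp/y_\pm|}{u-z}+O(1),\qquad\text{so}\qquad|g''(u)|\asymp|u-z|^{|y_\mp/y_\pm|}.
\]
Both exponents must thus be at least one. They are reciprocal, so $y_+=-y_-$ and $c_1=0$.

By \eqref{g3}, $g''/g$ is now constant between consecutive zeros. At a zero $z$, the constants on both sides equal $g'''(z)/g'(z)$. Hence $g''$ is a constant multiple of $g$ on all of $\T$, and $g$ is a multiple of $\sin2\pi ku$ for some $k$. Then $q_\kappa\in\cW_k$, and Lemma \ref{lemWC} completes the proof.
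\end{proof}

\section{Proof of Theorem \ref{th4}}

Put $\nu=D-1\ge1$. By \eqref{transport},
\begin{equation}\label{jac}
f_\kappa(\varphi)=\Psi_\kappa'(\varphi)\,\big(\sin\Psi_\kappa(\varphi)/\sin\varphi\big)^\nu .
\end{equation}

\emph{Step 1: the limit.} Taking $D$th roots in \eqref{transport} shows that $\Psi_\kappa$ extends near $0$ to an odd function, analytic in $(\kappa,\varphi)$, with positive derivative. The same holds at $\pi$ after reflection. Hence $\cos\Psi_\kappa$ and $\sin\Psi_\kappa/\sin\varphi$ are analytic in $(\kappa,\cos\varphi)$, and $\mathcal T_\vartheta(y)$ is smooth in $(\vartheta,y)$, where $\vartheta=(\mu,\kappa)$.

The map $\mathbf e=(\omega(l)^{1/2}e_{l,i})_{l,i}:\mathbb S^D\to\ell^2$ is $C^1$, because $\sum_i|\nabla e_{l,i}|^2=O(l^{D+1})$ uniformly. Let $U=\mathcal T_\vartheta(Y)$, and write the score as $\mathbf s(U)$. Differentiating $\E_\vartheta\,\mathbf e(\mathcal T_\vartheta Y)=0$ gives
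\[
\E\,\partial_\vartheta\mathbf e(\mathcal T_\vartheta Y)=-\E\,\mathbf e(U)\mathbf s(U)^\top .
\]
A first-order expansion therefore yields
\[
\frac1{\sqrt n}\sum_j\mathbf e(\widehat U_j)=\frac1{\sqrt n}\sum_j\Big(\mathbf e(U_j)-\E[\mathbf e\,\mathbf s^\top]J^{-1}\mathbf s(U_j)\Big)+o_p(1).
\]
By the central limit theorem in $\ell^2$, $T_{n,D}^\omega$ converges to the squared norm of a Gaussian element with covariance $\Omega^{1/2}(I-\Pi_\kappa)\Omega^{1/2}$. Here $\Omega$ multiplies the harmonics of degree $l\ge1$ by $\omega(l)$, and $\Pi_\kappa$ projects onto the span of the components of $\mathbf s$. The law does not depend on $\mu$, which we now fix.

At $U=\mu\cos\psi+z\sin\psi$, the location scores are $-r_\kappa(\psi)z_i$, $i=1,\dots,D$, and the shape scores are $s_\kappa(\psi)$, where
\[
r_\kappa\circ\Psi_\kappa=\partial_\varphi\log f_\kappa,\qquad s_\kappa\circ\Psi_\kappa=\partial_\kappa\log f_\kappa .
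\]

\emph{Step 2: sufficiency.} For $k\in\{1,2\}$ and $\eta=\tanh\gamma$, let $\Psi$ be the increasing map of $[0,\pi]$ onto itself with $\tan(k\Psi/2)=e^\gamma\tan(k\varphi/2)$. Then
\[
\Psi'=\frac1{\cosh\gamma-\sinh\gamma\cos k\varphi},\qquad k\,\partial_\gamma\Psi=\sin k\Psi=\Psi'\sin k\varphi,\qquad\Big(\frac{\sin\Psi}{\sin\varphi}\Big)^k=e^{(k-1)\gamma}\Psi'.
\]
By \eqref{jac}, $\Psi$ is the map that belongs to the density \eqref{sphfam}. Moreover,
\[
\partial_\varphi\log f=-(k+\nu)\sinh\gamma\,\sin k\Psi,\qquad\partial_\gamma\log f=\frac{(k-1)\nu+(k+\nu)\cos k\Psi}{k}.
\]
So the span of the scores, and with it the limit law, does not depend on $\kappa$.

\emph{Step 3: a parameter-free limit forces $d=1$.} Decompose the functions of mean zero into the functions of $\psi$ alone, the $D$ spaces $\{h(\psi)z_i\}$, and the orthogonal complement of these. The covariance operator is block diagonal for this decomposition. Each of the first $D+1$ blocks is spanned by one harmonic of each degree $l\ge1$, so $\Omega$ has simple eigenvalues there. Lemma \ref{lemspec} gives $r_\kappa=b(\kappa)r$, with $r$ fixed and $b>0$ smooth.

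Denote by a dot the derivative in some nonzero direction in $\cK$. Put
\[
q=\Psi_\kappa'\circ\Psi_\kappa^{-1},\qquad g=\dot\Psi_\kappa\circ\Psi_\kappa^{-1},\qquad\dv h=h'+\nu h\cot\psi,
\]
and regard $\varphi=\Psi_\kappa^{-1}(\psi)$ as a function of $\psi$. By \eqref{jac}, the score in this direction is $\dv g$, and
\[
br=\dv q-\nu\cot\varphi,\qquad q\,(\dv g)'=\dot b\,r+b\,g\,r'.
\]
The second identity equates the mixed derivatives of $\log f_\kappa(\varphi)$.

Let $Lh=(\dv h)'-(br'/q)h$. The first identity gives $Lq=-\nu/(q\sin^2\varphi)<0$ on $(0,\pi)$. If $\dot b=0$, the second gives $Lg=0$. The ratio $w=g/q$ is continuous on $[0,\pi]$ and vanishes at both ends. At a positive maximum of $w$ we would have
\[
0=L(wq)=w\,Lq+qw''<0,
\]
and the same argument applies to $-w$. So $g=0$, which contradicts the nonsingularity of the information. Thus $\dot b\ne0$ in every direction, and $d=1$.

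\emph{Step 4: a functional equation.} Lemma \ref{lemspec} now shows that $s_\kappa$ is constant up to a positive factor. After reparametrizing the interval $\cK$, it is constant. Then so is $g(\psi)=\sin^{-\nu}\psi\int_0^\psi s_\kappa\sin^\nu$, and we have $\partial_\kappa\Psi_\kappa=g(\Psi_\kappa)$.

Let $I$ be a component of $\{g\ne0\}$. Reversing $\kappa$ if necessary, assume that $g>0$ on $I$. Let $B:\R\to I$ solve $B'=g(B)$, and put $A(x)=\Psi_{\kappa_0}^{-1}(B(x+\kappa_0))$ for some $\kappa_0\in\cK$. The functions $A$ and $B$ are analytic and bounded, with positive derivatives, and $\Psi_\kappa(A(x))=B(x+\kappa)$ for all $\kappa$. By \eqref{jac},
\begin{equation}\label{ratio}
f_\kappa(A(x))=\frac{\rho(x+\kappa)}{\rho_0(x)},\qquad\rho=B'\sin^\nu B,\quad\rho_0=A'\sin^\nu A .
\end{equation}
Put $R=1/A'$, $C=\cot A$, $P=\rho'/\rho$ and $\tilde r=r\circ B$. Then $\rho_0'/\rho_0=(\nu C-R')/R$, and the relation $r_\kappa=b(\kappa)r$ becomes
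\begin{equation}\label{feq}
R(t-\kappa)P(t)+R'(t-\kappa)-\nu C(t-\kappa)=b(\kappa)\tilde r(t),\qquad t\in\R,\ \kappa\in\cK .
\end{equation}
Applying $\partial_t+\partial_\kappa$ gives
\[
R(t-\kappa)P'(t)=b'(\kappa)\tilde r(t)+b(\kappa)\tilde r'(t).
\]

The function $P$ is not constant, because $\rho$ is integrable on $\R$. For $t$ in an interval where $P'\ne0$, the function $\kappa\mapsto R(t-\kappa)$ lies in $\spn\{b,b'\}$, and so do its derivatives in $t$. By \eqref{feq} and $\nu\neq0$, the same is true of $C(t-\kappa)$. By analyticity, $R$, $C$ and all their derivatives span a space of functions on $\R$ of dimension at most two.

\emph{Step 5: its solution.} This space is invariant under differentiation, and it contains the positive function $R$ with $\int dx/R<\infty$. Among solutions of equations of order at most two with constant coefficients, this is possible only if
\[
R=R_1e^{a_1x}+R_2e^{-a_2x},\qquad a_1,a_2,R_1,R_2>0 .
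\]
The function $C$ is a combination of the same exponentials. From $C=\cot A$ we have
\begin{equation}\label{ric}
RC'+C^2=-1,
\end{equation}
and a nonzero constant can appear on the left only if $a_1=a_2$. After an affine change of $x$, $t$ and $\kappa$ that preserves $t=x+\kappa$, we may write
\[
R=k\cosh x,\quad k>0,\qquad C=C_1\sinh x+C_2\cosh x .
\]
Comparing the coefficients of $\sinh^2x$, $\cosh^2x$ and $\sinh x\cosh x$ in \eqref{ric} gives
\[
C_1^2=1,\qquad kC_1+C_2^2=-1,\qquad C_2(k+2C_1)=0 .
\]
So $C_1=-1$, and either $(k,C_2)=(1,0)$ or $(k,C_2)=(2,\pm1)$. Accordingly, $\cot A(x)$ is $-\sinh x$, $e^{-x}$ or $-e^x$. In all three cases $\tanh x=\pm\cos kA(x)$, with a fixed sign.

Put $Q=(kP-\nu C_2)/(k+\nu)$. Equation \eqref{feq} becomes
\[
(Q(t)+1)e^{t}e^{-\kappa}+(Q(t)-1)e^{-t}e^{\kappa}=\frac{2b(\kappa)}{k+\nu}\,\tilde r(t).
\]
Using two values of $\kappa$, we see that $(Q+1)e^t$ and $(Q-1)e^{-t}$ are both multiples of $\tilde r$. They are thus linearly dependent, so for some $(\lambda_1,\lambda_2)\ne(0,0)$,
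\[
Q(t)\,(\lambda_1e^t+\lambda_2e^{-t})=\lambda_2e^{-t}-\lambda_1e^t .
\]
If $\lambda_1\lambda_2=0$, then $P$ is constant. If $\lambda_1\lambda_2<0$, the left side has a zero and the right side has none. Hence $\lambda_1\lambda_2>0$, and $Q(t)=-\tanh(t-t_1)$ for some $t_1$. We conclude that
\[
\frac{\rho'(t)}{\rho(t)}=\frac{\nu C_2-(k+\nu)\tanh(t-t_1)}{k},\qquad\frac{\rho_0'(x)}{\rho_0(x)}=\frac{\nu C_2-(k+\nu)\tanh x}{k}.
\]
By \eqref{ratio}, $f_\kappa(A(x))$ is proportional to $\big(1+\tanh(\kappa-t_1)\tanh x\big)^{-1-\nu/k}$. This is \eqref{sphfam} on the interval $A(\R)$, and by analyticity it holds for all $\varphi$. \qed

\end{document}
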